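\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Risk of Propagator Estimation\\ and Its Trade-off with Regret}
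\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent trades a risky asset in $N$ episodes and wishes to recover an unknown price impact kernel from the resulting prices. Neuman and Zhang obtained an $L^2$ error of order $N^{-1/6}$ for regular kernels and slower rates for singular ones, and argued that these rates are optimal. We prove that under a quadratic trading budget the minimax error is of order $N^{-1/2}\log N$, and we find its exact constant. Neither the rate nor the constant depends on the singularity of the kernel. An explicit sell-only schedule, whose speed decays like $t^{-1/2}$, attains the constant, and under Brownian noise no adaptive algorithm does better. If the trading speed is bounded, the minimax error is of order $N^{-1/2}(\log N)^{3/2}$. This rate is attained by on--off trading and survives an unknown nonlinear dependence of the impact on the speed. Finally, we determine the best accuracy that is compatible with a given regret in optimal liquidation. It has a phase transition, above which we again obtain the exact constant.
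\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 62G05, 62C20, 62K05, 62L05, 91G80, 93E35
\item[JEL Classification:] C14, C61, G11
\item[Keywords:] price impact, propagator models, non-parametric estimation, minimax risk, experimental design, optimal liquidation, regret
\end{description}

\tableofcontents

\section{Introduction}

A large order moves the price against the trader who submits it, and the displacement fades only gradually. The propagator model \cite{BGPW,Gat} describes this effect by a single function. If shares are sold at speed $u$ during $[0,T]$, the execution price is
\begin{equation}\label{eq:intro}
S_t=P_t-\lambda u_t-\int_0^tG(t-r)u_r\,dr,
\end{equation}
where $P$ is the unaffected price, $\lambda>0$ measures temporary impact, and $G$ is the propagator. Optimal execution is well understood when $G$ is known \cite{GSS,AJN}. In practice $G$ has to be measured by trading, which is costly. How accurately can it be recovered from $N$ orders, how should these orders be executed, and how much revenue must be given up?

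Neuman and Zhang \cite{NZ} proved the first convergence result for this problem. Their agent repeats a fixed schedule in $H^1$ and applies Tikhonov regularisation. Up to logarithms, the $L^2$ error is at most $N^{-1/6}$ if $G\in H^1$, and at most $N^{-(1-2\alpha)/(6-4\alpha)}$ if $G$ has a singularity $t^{-\alpha}$ with $\alpha<1/2$. The latter exponent vanishes as $\alpha\to1/2$. They argue that these rates are optimal, and use them to build a learning algorithm whose regret is of order $N^{3/4}$ in the regular case. Subsequent work treats dependent offline data \cite{NSZ}, and concave impact and cross-impact \cite{HNT}. Those results concern a fixed time grid, measure the error in a data-dependent norm, and take the trades as given. Parametric impact models were learned earlier in \cite{PVR}.

We show that a suitably executed order reveals far more than these rates suggest: the whole kernel can be estimated at the parametric rate up to one logarithm. The reason is the following. A martingale has power of order $j^{-2}$ at frequency $j$. If the schedule has energy $\cE_j$ at that frequency, the $j$-th Fourier coefficient of $G$ can be estimated with variance of order $(Nj^2\cE_j)^{-1}$. A fixed smooth schedule has $\cE_j\approx j^{-2}$, so the first $K$ coefficients have total variance $K/N$. The allocation $\cE_j\approx(j\log K)^{-1}$ has comparable total energy and reduces this to $(\log K)^2/N$. Our three main results make this precise.

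\medskip\noindent
\textbf{Exact minimax risk and optimal schedule:} Suppose that $G$ has $s$ derivatives away from the origin, that the price volatility is $\sigma$, and that $\int_0^Tu_t^2\,dt$ may not exceed $\cE$ on average. Theorem \ref{thm:main} shows that the minimax mean squared error over all adaptive algorithms is asymptotic to
\[
\frac{\sigma^2T}{4\pi^2s^2\cE}\,\frac{\log^2N}{N}.
\]
The case $s=1$ covers both types of kernels in \cite{NZ}. The optimal procedure repeats one deterministic, front-loaded sell order and applies a linear filter to the average price path.

\medskip\noindent
\textbf{Bounded trading speeds:} The initial speed of the optimal schedule grows with $N$, but this is not the source of the improvement. Under a speed limit the minimax mean squared error is of order $\log^3N/N$ (Theorem \ref{thm:bounded}). The additional logarithm comes from lags close to $T$.

\medskip\noindent
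\textbf{The price of accuracy:} Suppose that each episode is a liquidation task and that the total expected regret may not exceed $R$. Theorem \ref{thm:frontier} shows that the best mean squared error stays of order $N^{-2s/(2s+1)}$ as $R$ increases from order $\sqrt N\log N$ to order $N^{2s/(2s+1)}$. Beyond this threshold it is asymptotic to
\[
\frac{\lambda\sigma^2T}{\pi^2R}\,\log^2\Big(\frac{R^{1+1/(2s)}}{N}\Big).
\]

\medskip
Several ingredients come from other fields. For a fixed schedule, \eqref{eq:intro} is a Laplace deconvolution problem \cite{APR}. Shaping the input spectrum to the noise is a classical principle in finite-dimensional system identification \cite{GP,MC}. The closest mathematical precedent lies in differentially private counting, where the square root of the $n\times n$ summation matrix gives the asymptotically optimal factorisation error $\pi^{-2}\log^2n$ \cite{FHU,HUU}. Our schedule is a continuous analogue of that factorisation, and one step of our lower bound parallels the trace norm bound in \cite{HUU}. The on--off design combines the dyadic decomposition of \cite{DNPR,CSS} with Golay sequences \cite{Gol}, whose use for measuring impulse responses goes back to \cite{Fos}. The lower bounds rest on the van Trees inequality \cite{GL}. The fact that small regret limits the information collected is known in parametric models \cite{KZ,SF,SLW}.

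\paragraph{Organisation of the paper:} Section \ref{sec:main} contains the model and the main results. Section \ref{sec:upper} analyses the estimator and Section \ref{sec:lower} proves the matching information bound. Theorems \ref{thm:bounded} and \ref{thm:frontier} are proved in Sections \ref{sec:bounded} and \ref{sec:frontier}. Section \ref{sec:lemmas} establishes two auxiliary properties of optimal liquidation strategies.

\section{Problem formulation and main results}\label{sec:main}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,T])$, and $\|\cdot\|_p$ for the norm of $L^p(\R)$. Functions are extended by zero outside their domain, $*$ is convolution, $\one$ is the indicator of $[0,\infty)$, and $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$. Derivatives are denoted by a dot or a prime. The constants $c,C>0$ may change from line to line. They depend on the fixed data of the problem, but not on $N$ or on the unknown kernel. We write $x_N\sim y_N$ if $x_N/y_N\to1$, and $x_N\asymp y_N$ if $c\le x_N/y_N\le C$ for large $N$.

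\subsection{Episodic trading with an unknown propagator}

We use the episodic model of \cite{NZ}. The unaffected price is $P=A+M$. The signal $A$ is a c\`adl\`ag process of finite variation with $\E[(|A_0|+\int_0^T|dA_t|)^2]<\infty$. The noise $M$ is an independent c\`adl\`ag square-integrable martingale with $\E[M_0]=0$. Unless stated otherwise, we impose the following condition.

\begin{assumption}\label{ass:noise}
There is $\sigma>0$ such that $\E[(M_t-M_r)^2]\le\sigma^2(t-r)$ for all $0\le r\le t\le T$.
\end{assumption}

This allows for jumps and stochastic volatility. We say that the noise is \emph{Brownian} if $M=M_0+\sigma W$ for a Brownian motion $W$ independent of $M_0$.

Let $(A^m,M^m)$, $1\le m\le N$, be independent copies of $(A,M)$. In episode $m$ the agent sells at a square-integrable speed $u^m$, and observes $A^m$ and
\[
S^m_t=A^m_t+M^m_t-\lambda u^m_t-(G*u^m)(t),\qquad t\in[0,T].
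\]
An \emph{algorithm} chooses $u^m_t$ as a measurable function of the earlier episodes, of $(A^m_r)_{r\le t}$ and of an independent random seed. After $N$ episodes it returns an estimate $G^N\in L^2([0,T])$. The number $N$ is known in advance. We write $\E_G$ for the expectation when the kernel is $G$.

\begin{definition}\label{def:class}
Fix an integer $s\ge1$, and numbers $\kappa\in(0,1/2)$ and $L>0$. The class $\cG$ consists of the functions $G\in H^s_{\rm loc}((0,T])$ such that
\[
\|G\|_{s,\kappa}^2:=\sum_{i=0}^s\int_0^Tt^{2i-2\kappa}|G^{(i)}(t)|^2\,dt\le L^2
\]
and which are non-negative definite, that is, $\int_0^T\!\int_0^TG(|t-r|)f(t)f(r)\,dr\,dt\ge0$ for all $f\in L^2([0,T])$.
\end{definition}

\begin{remark}\label{rem:class}
Since $\kappa<1/2$, we have $\|G\|_{s,\kappa}\le C\|G\|_{H^s}$. If $|\dot G(t)|\le Ct^{-\alpha-1}$ near zero and $G$ is in $H^1$ elsewhere, then $\|G\|_{1,\kappa}<\infty$ for $\kappa<1/2-\alpha$. Thus the classes with $s=1$ cover all kernels in \cite[Assumption 2.6]{NZ}. The set $\cG$ is convex and closed in $L^2([0,T])$. It is also compact, because $\int_0^yG^2\le L^2y^{2\kappa}$ and $\cG$ is bounded in $H^1([y,T])$ for every $y>0$.
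\end{remark}

\paragraph{The arrival price.} In all the algorithms that we construct, the agent reads the price before she starts to trade. Formally $u^m_0=0$, and our formulas for $u^m_t$ apply to $t>0$. Then $M_0^m=S_0^m-A_0^m$ is observed. By right-continuity of $M^m$, the process $A^m-S^m$ jumps by $\lambda u^m_{0+}$ just after time zero, which reveals $\lambda$. The agent can therefore compute
\begin{equation}\label{eq:X}
X^m_t:=(G*u^m)(t)-(M^m_t-M^m_0)=(A^m_t-S^m_t)-(A^m_0-S^m_0)-\lambda u^m_t .
\end{equation}
Our lower bounds hold for all algorithms, even when $\lambda$ and $M_0^m$ are disclosed.

\subsection{The optimal schedule and the minimax risk}\label{sec:estimator}

For $0<h\le a$ define, for $t>0$,
\begin{equation}\label{eq:chi}
\chi_{a,h}(t)=1+\psi_{a,h}(t),\qquad
\psi_{a,h}(t)=\frac1\pi\int_{1/a}^{1/h}e^{-xt}\sqrt{\frac{ax-1}{1-hx}}\,\frac{dx}{x}.
\end{equation}
The function $\chi_{a,h}$ decreases from $\sqrt{a/h}$ to $1$, and is close to $\sqrt{a/(\pi t)}$ for $h\ll t\ll a$. By Lemma \ref{lem:chi} below, it is the distribution function of a finite signed measure $\mu$ on $[0,\infty)$, whose convolution inverse $\nu$ is a probability measure.

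A \emph{base schedule} is a function $b\in H^1([0,T])$ with $b(0)\ne0$. Put $db=b(0)\delta_0+\dot b$, so that $b=\one*db$ on $[0,T]$. The front-loaded version of $b$ is
\begin{equation}\label{eq:front}
b*\mu=\chi_{a,h}*db=b+\psi_{a,h}*db\qquad\text{on }(0,T].
\end{equation}
On $[0,T]$ the measure $db$ has the convolution inverse
\begin{equation}\label{eq:zeta}
\zeta_b=\frac1{b(0)}\sum_{n\ge0}\Big(-\frac{\dot b}{b(0)}\Big)^{*n}=:\frac{\delta_0}{b(0)}+\gamma_b .
\end{equation}
Indeed, $\int_0^Te^{-\theta t}|\dot b(t)|\,dt\le\|\dot b\|/\sqrt{2\theta}\le|b(0)|/2$ for large $\theta$, so the series for $\gamma_b$ converges geometrically in $L^2$ after multiplication by $e^{-\theta t}$. This also bounds $\|\gamma_b\|$ in terms of upper bounds on $\|\dot b\|$ and $1/|b(0)|$.

Fix $k\in C_c^\infty((0,1))$ with $\int k=1$ and $\int x^ik(x)\,dx=0$ for $1\le i<s$. Set
\[
k_y=y^{-1}k(\cdot/y),\qquad w_y=k_y*\nu*\zeta_b,\qquad y_h(t)=h\,t^{1-\kappa/s},\qquad t_h=(2h)^{s/\kappa}.
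\]
The bandwidth $y_h(t)$ shrinks towards the singularity, and $y_h(t)\le t/2$ for $t\ge t_h$. Given a path $X$, our estimator is
\begin{equation}\label{eq:dec}
\Dec(X;b,a,h)(t)=1_{\{t\ge t_h\}}\int_0^t\dot w_{y_h(t)}(t-r)X_r\,dr,\qquad t\in[0,T].
\end{equation}
Write $\bar X=N^{-1}\sum_mX^m$. An algorithm has \emph{budget} $\cE>0$ if $\sum_m\E_G\|u^m\|^2\le\cE N$ for all $G\in\cG$. This means that the mean temporary impact cost per episode is at most $\lambda\cE$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[(1)]
\item Let $h=TN^{-1/(2s)}$ and let $b$ be the constant $\sqrt\cE/\|\chi_{T,h}\|$. Execute $b\chi_{T,h}$ in every episode and set $G^N=\Dec(\bar X;b,T,h)$. This algorithm has budget $\cE$, and for all $N\ge1$,
\begin{equation}\label{eq:upper}
\sup_{G\in\cG}\big(\E_G\|G^N-G\|^2\big)^{1/2}\le\frac{\sigma}{2\pi s}\sqrt{\frac{T}{\cE N}}\,(\log N+C).
\end{equation}
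\item If the noise is Brownian, then, with the infimum over all algorithms with budget $\cE$,
\[
\inf\,\sup_{G\in\cG}\E_G\|G^N-G\|^2\sim\frac{\sigma^2T}{4\pi^2s^2\cE}\,\frac{\log^2N}{N}.
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Neither the schedule nor the leading constant involves $\kappa$ or $L$. For comparison, we also determine what can be achieved with the schedules of \cite{NZ}.

\begin{proposition}\label{prop:fixed}
Suppose that a fixed base schedule $b$ is executed in every episode. With $h=N^{-1/(2s+1)}$, the estimator $\Dec(\bar X;b,h,h)$ has mean squared error at most $CN^{-2s/(2s+1)}$ on $\cG$. If the noise is Brownian, every estimator has maximal mean squared error at least $cN^{-2s/(2s+1)}$ on $\cG$.
\end{proposition}

\begin{remark}
For $s=1$, a change of estimator thus improves the error bound from $N^{-1/6}$ to $N^{-1/3}$, and a change of schedule improves it to $N^{-1/2}\log N$. The optimality argument in \cite[Remark 2.12]{NZ} treats the averaged noise as an arbitrary perturbation of $L^2$ norm $N^{-1/2}$. Such a perturbation may be concentrated at high frequencies, whereas an average of martingales has orthogonal increments. That argument therefore does not give a lower bound in the statistical model.
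\end{remark}

The next result shows that the rate requires neither Assumption \ref{ass:noise} nor observation of the signal.

\begin{proposition}\label{prop:robust}
\leavevmode
\begin{enumerate}[(1)]
\item Drop Assumption \ref{ass:noise}, and let $G\in L^2([0,T])$ and $h\in(0,T]$ be arbitrary. Execute $b\chi_{T,h}$ with $b=\sqrt\cE/\|\chi_{T,h}\|$, and set $G^N=\dot w_h*\bar X$. Then
\[
\E_G\|G^N-G\|^2\le\|k\|_1^2\sup_{0\le y\le h}\|G-G(\cdot-y)\|^2+\frac{\E[(M_T-M_0)^2]}{\pi^2\cE N}\Big(\log\frac Th+C\Big)^2 .
\]
If $\|G-G(\cdot-y)\|=O(y^\beta)$ for some $\beta>0$, this is $O(\log^2N/N)$ for $h=TN^{-1/(2\beta)}$.
\item Suppose that the $A^m$ are unobserved, absolutely continuous and satisfy $\E\|\dot A^m\|^2\le C$. They may depend on earlier episodes. In episode $m$, multiply the schedule of Theorem \ref{thm:main} by a fair sign $\iota_m$, drawn independently of the past, of $A^m$ and of all the noises. Replace $X^m$ by $\iota_m(S_0^m-S^m-\lambda u^m)$. Then \eqref{eq:upper} holds for $N\ge2$ with $C\sqrt{\log N}$ in place of $C$.
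\end{enumerate}
\end{proposition}

\subsection{Estimation under a speed limit}

\begin{theorem}\label{thm:bounded}
Let $U>0$.
\begin{enumerate}[(1)]
\item For large $N$ there are deterministic schedules $u^1,\dots,u^N$ with values in $\{0,U\}$, and an estimator which is linear in $X^1,\dots,X^N$, such that
\[
\sup_{G\in\cG}\E_G\|G^N-G\|^2\le C\,\frac{\log^3N}{N}.
\]
For each fixed $T'<T$, the mean squared error in $L^2([0,T'])$ is $O(\log^2N/N)$.
\item If the noise is Brownian and $N$ is large, every algorithm with $|u^m_t|\le U$ satisfies
\[
\sup_{G\in\cG}\E_G\|G^N-G\|^2\ge c\,\frac{\log^3N}{N}.
\]
This remains true if the supremum is restricted to smooth, positive, decreasing and convex kernels.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:bounded}. We do not determine the constant in this case.

\begin{remark}
Suppose that the impact is nonlinear in the speed, as in \cite{Gat,HNT}, so that $S=P-f_0(u)-G*f(u)$ with unknown functions $f_0,f$ that vanish at zero. For schedules with values in $\{0,U\}$ this coincides with \eqref{eq:intro}, with coefficient $f_0(U)/U$ and kernel $f(U)G/U$. Under the normalisation $f(U)=U$, part (1) therefore applies without change.
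\end{remark}

\subsection{A two-phase algorithm and the regret--accuracy frontier}

Now let each episode be a liquidation of $q>0$ shares. Let $(\cF^A_t)$ be the augmented filtration of $A$, and let $\cA$ be the space of $(\cF^A_t)$-progressive processes with $\|u\|_\cA^2=\E\|u\|^2<\infty$. As in \cite{NZ}, the performance of $u\in\cA$ is
\[
J^G(u)=\E\Big[\int_0^TS_tu_t\,dt+Q_TP_T-\phi\int_0^TQ_t^2\,dt-\varrho Q_T^2\Big],\qquad Q_t=q-\int_0^tu_r\,dr.
\]
The agent knows $\phi,\varrho\ge0$ and the law of $A$. Let $u^G$ be the maximiser of $J^G$, and let $u^{G,m}$ be the same strategy driven by $A^m$. The regret is
\[
\Reg(N)=\sum_{m=1}^N\big(J^G(u^G)-J^G(u^m)\big),
\]
where $J^G(u^m)$ is computed conditionally on the seed and the earlier episodes. The best accuracy compatible with regret $R$ is
\[
\mathfrak e(N,R)=\inf\Big\{\sup_{G\in\cG}\E_G\|G^N-G\|^2\ :\ \text{algorithms with }\sup_{G\in\cG}\E_G[\Reg(N)]\le R\Big\}.
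\]

\begin{assumption}\label{ass:centred}
The mean $\E[A_t]$ does not depend on $t$, and $\phi+\varrho>0$.
\end{assumption}

This covers liquidation without a signal and all centred signals, such as the integral of a centred Ornstein--Uhlenbeck process.

\begin{algo}[Front-loaded greedy trading]\label{alg}
\leavevmode
\begin{enumerate}[1.]
\item Run the algorithm of Theorem \ref{thm:main}(1) with budget $1$ for $n_0=\lceil\sqrt N\log N\rceil$ episodes. Let $\tilde G$ be the $L^2$ projection of its output onto $\cG$.
\item Let $b$ be the mean of $u^{\tilde G}$ over the signal, and choose $0<h\le a$.
\item In each remaining episode execute $u^m=u^{\tilde G,m}+\psi_{a,h}*db$.
\item Return $\Dec(X;b,a,h)$, where $X$ is the average of $X^m$ over $n_0<m\le N$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:frontier}
Suppose that Assumption \ref{ass:centred} holds and that the noise is Brownian. There is $C_0>0$ with the following property. Let $R_N\ge C_0\sqrt N\log N$ with $R_N=O(N)$, and put $z_N=R_N^{1+1/(2s)}/N$.
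\begin{enumerate}[(1)]
\item If $z_N\to\infty$, then
\[
\mathfrak e(N,R_N)\sim\frac{\lambda\sigma^2T}{\pi^2}\,\frac{\log^2z_N}{R_N}.
\]
\item If $(z_N)$ is bounded, then $\mathfrak e(N,R_N)\asymp N^{-2s/(2s+1)}$.
\end{enumerate}
The upper bounds are attained by Algorithm \ref{alg} and hold for every noise that satisfies Assumption \ref{ass:noise}. The lower bounds do not require Assumption \ref{ass:centred}.
\end{theorem}

The proof, including the choice of $a$ and $h$, is given in Section \ref{sec:frontier}.

\begin{remark}
The constant in (1) does not depend on the order size, the signal or the inventory penalties. For $s=1$ and $R_N=N^{3/4}$, the optimal mean squared error is asymptotic to $\frac{\lambda\sigma^2T}{64\pi^2}N^{-3/4}\log^2N$. At the same level of regret, the high-probability guarantee of \cite{NZ} for the squared error is $N^{-1/4}$, up to logarithms. The level $\sqrt N\log N$ comes from the preliminary estimate, and we do not claim that it is the least possible regret.
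\end{remark}

\begin{remark}
Like \cite{NZ}, we take \eqref{eq:intro} to hold at all time scales. Away from the singularity, Theorem \ref{thm:main} uses it down to the scale $N^{-1/(2s)}$. An additional observation error that is not a semimartingale, such as microstructure noise, is outside the model.
\end{remark}

\section{Analysis of the deconvolution estimator}\label{sec:upper}

The first lemma bounds the energy of the schedule and of the filter that inverts it. Each contributes a factor $\pi^{-1}\log(a/h)$ to the risk.

\begin{lemma}\label{lem:chi}
Let $0<h\le a$ and $\psi=\psi_{a,h}$. There are a finite signed measure $\mu$ and a probability measure $\nu$ on $[0,\infty)$ such that $\mu*\nu=\delta_0$ and $\mu([0,t])=\chi_{a,h}(t)$ for $t>0$. Moreover, for all $y>0$,
\begin{equation}\label{eq:energies}
\|\psi\|_1\le\frac a2,\qquad
\|\psi\|_2^2\le\frac a\pi\Big(\log\frac ah+3\Big),\qquad
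\|k_y*\nu\|_2^2\le\frac1{\pi a}\Big(\log\frac ah+C+C\frac hy\Big),
\end{equation}
where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
The function $\ell(t)=(e^{-t/a}-e^{-t/h})/(2t)$ is non-negative and integrable on $(0,\infty)$. By Frullani's formula its Laplace transform is $\frac12\log\frac{p+1/h}{p+1/a}$. Define
\[
\nu=\sqrt{h/a}\sum_{n\ge0}\frac{\ell^{*n}}{n!},\qquad \mu=\sqrt{a/h}\sum_{n\ge0}\frac{(-\ell)^{*n}}{n!}.
\]
The Laplace transform of $\mu$ is $\Phi(p)=\sqrt{(1+ap)/(1+hp)}$, and that of $\nu$ is $1/\Phi$. Hence $\mu*\nu=\delta_0$ and $\nu$ has mass one.

The Laplace transform of $t\mapsto\mu([0,t])-1$ is $f(p)=(\Phi(p)-1)/p$. This function is holomorphic off $[-1/h,-1/a]$, has at most square-root singularities at the endpoints, and vanishes at infinity. Cauchy's formula gives
\[
f(p)=-\frac1\pi\int_{1/a}^{1/h}\frac{\operatorname{Im}f(-x+i0)}{p+x}\,dx
=\frac1\pi\int_{1/a}^{1/h}\frac1{p+x}\sqrt{\frac{ax-1}{1-hx}}\,\frac{dx}x .
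\]
The right-hand side is the Laplace transform of $\psi$. Thus $\mu([0,t])=\chi_{a,h}(t)$ and $\|\psi\|_1=f(0)=(a-h)/2$.

Let $\omega>0$ and write $\Phi=\Phi(i\omega)$. We have $|\Phi|\ge1$ and $|\arg\Phi|\le\pi/4$, so $\operatorname{Re}\Phi\ge1/2$. It follows that
\[
|\Phi-1|\le|\Phi^2-1|\le a\omega,\qquad |\Phi-1|^2\le|\Phi|^2\le\min(1+a\omega,\,a/h).
\]
By Plancherel's theorem,
\[
\pi\|\psi\|_2^2=\int_0^\infty\frac{|\Phi-1|^2}{\omega^2}\,d\omega
\le a+\int_{1/a}^{1/h}\frac{1+a\omega}{\omega^2}\,d\omega+\frac ah\int_{1/h}^\infty\frac{d\omega}{\omega^2}
\le a\Big(\log\frac ah+3\Big).
\]
Finally, $|\Phi|^{-2}\le\min(1,\frac1{a\omega}+\frac ha)$, and $\frac1{a\omega}\le\frac ha$ for $\omega\ge1/h$. Therefore
\[
\pi\|k_y*\nu\|_2^2\le\frac{\|k\|_1^2}a+\frac1a\int_{1/a}^{1/h}|\hat k(y\omega)|^2\,\frac{d\omega}\omega+\frac{2h}a\int_0^\infty|\hat k(y\omega)|^2\,d\omega .
\]
The last integral equals $\pi\|k\|_2^2/y$. The middle one is at most $\log(a/h)+\int_0^\infty(|\hat k(x)|^2-1)_+\,dx/x$. The latter integral is finite because $\hat k$ is smooth, $\hat k(0)=1$ and $\hat k$ vanishes at infinity.
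\end{proof}

Next we control the bias. Define $(\Pi_hf)(t)=1_{\{t\ge t_h\}}(k_{y_h(t)}*f)(t)$.

\begin{lemma}\label{lem:bias}
For all $h,y>0$, $f\in L^2([0,T])$ and $G\in\cG$,
\[
\|\Pi_hf\|\le C\|f\|,\qquad\|\Pi_hG-G\|\le Ch^s,\qquad\|G-G(\cdot-y)\|\le Cy^\kappa .
\]
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator, which is bounded on $L^2(\R)$. The first claim follows from $|\Pi_hf|\le C\mathcal Mf$.

The lags $t<t_h$ contribute at most $L^2t_h^{2\kappa}=L^2(2h)^{2s}$ to $\|\Pi_hG-G\|^2$. For $t\ge t_h$, Taylor's formula and the moment conditions on $k$ give
\[
|\Pi_hG(t)-G(t)|\le Cy_h(t)^{s-1}\int_{t-y_h(t)}^t|G^{(s)}(r)|\,dr\le Ch^s\mathcal Mg(t),\qquad g(r)=r^{s-\kappa}G^{(s)}(r).
\]
Here we used that $y_h(t)^s=h^st^{s-\kappa}$ and that $r\ge t/2$ in the integral. Since $\|g\|\le L$, the second claim follows.

The lags $t\le2y$ contribute at most $Cy^{2\kappa}$ to $\|G-G(\cdot-y)\|^2$. By the Cauchy--Schwarz inequality, the remaining lags contribute at most $y^2\int_y^T\dot G^2\le L^2y^{2\kappa}$.
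\end{proof}

\begin{proposition}\label{prop:risk}
Let $G\in\cG$, let $b$ be a base schedule, and let $0<h\le a$. Suppose that
\[
X=G*(b*\mu)-\bar M+\xi\qquad\text{on }[0,T].
\]
Here $\bar M$ is a martingale with $\E[(\bar M_t-\bar M_r)^2]\le\sigma^2(t-r)/n$ for $r\le t$, the process $\xi$ is absolutely continuous, and $\bar M_0=\xi_0=0$. Then
\begin{equation}\label{eq:risk}
\begin{split}
\big(\E\|\Dec(X;b,a,h)-G\|^2\big)^{1/2}&\le Ch^s+\frac{\sigma}{|b(0)|}\sqrt{\frac{T(\log(a/h)+C)}{\pi an}}+\frac{C\sigma\|\gamma_b\|}{\sqrt n}\\
&\quad+C\big(|b(0)|^{-1}+\|\gamma_b\|\big)\big(\E\|\dot\xi\|^2\big)^{1/2},
\end{split}
\end{equation}
where $C$ depends only on $T,s,\kappa,L$ and $k$.
\end{proposition}

\begin{proof}
The filter $w_y$ is smooth and $w_y(0)=X_0=0$. After an integration by parts, the integral in \eqref{eq:dec} becomes $\int_0^tw_{y_h(t)}(t-r)\,dX_r$. On $[0,T]$ the function $G*b*\mu$ is the primitive of $G*db*\mu$, and $w_y*db*\mu=k_y$. Hence
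\[
\Dec(X;b,a,h)=\Pi_hG-Z+\Pi_h(\nu*\zeta_b*\dot\xi),\qquad Z_t=1_{\{t\ge t_h\}}\int_0^tw_{y_h(t)}(t-r)\,d\bar M_r .
\]
Lemma \ref{lem:bias} and Young's inequality yield the first and last terms of \eqref{eq:risk}. By the It\^o isometry and \eqref{eq:zeta},
\[
(\E[Z_t^2])^{1/2}\le\frac\sigma{\sqrt n}\|w_{y_h(t)}\|\le\frac\sigma{\sqrt n}\Big(\frac{\|k_{y_h(t)}*\nu\|_2}{|b(0)|}+\|k\|_1\|\gamma_b\|\Big).
\]
The function $h/y_h(t)=t^{\kappa/s-1}$ is integrable on $[0,T]$. Thus \eqref{eq:energies} gives
\[
\int_0^T\|k_{y_h(t)}*\nu\|_2^2\,dt\le\frac T{\pi a}\Big(\log\frac ah+C\Big),
\]
and Minkowski's inequality yields the two remaining terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
The schedule has squared norm $\cE$ by construction. By \eqref{eq:energies},
\begin{equation}\label{eq:b}
\frac\cE{b^2}=\|\chi_{T,h}\|^2\le T+2\|\psi_{T,h}\|_1+\|\psi_{T,h}\|_2^2\le\frac T\pi\Big(\log\frac Th+3+2\pi\Big).
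\end{equation}
Apply Proposition \ref{prop:risk} with $a=T$, $n=N$, $\xi=0$ and $\gamma_b=0$. The root mean squared error is at most
\[
Ch^s+\frac\sigma\pi\sqrt{\frac T{\cE N}}\Big(\log\frac Th+C\Big).
\]
Since $h^s=T^sN^{-1/2}$ and $\log(T/h)=(\log N)/(2s)$, this proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:robust}]
(1) Let $\bar M$ be the average of the $M^m-M^m_0$. As above, $G^N(t)=(k_h*G)(t)-\int_0^tw_h(t-r)\,d\bar M_r$. Minkowski's inequality bounds the bias. By the It\^o isometry and Fubini's theorem, the integrated variance is at most $b^{-2}\|k_h*\nu\|_2^2\,\E[\bar M_T^2]$. Now use \eqref{eq:energies} and \eqref{eq:b}.

(2) The averaged data have the form required in Proposition \ref{prop:risk}, with
\[
\bar M=\frac1N\sum_m\iota_m(M^m-M^m_0),\qquad\xi=-\frac1N\sum_m\iota_m(A^m-A^m_0).
\]
For $m'<m$, the sign $\iota_m$ is independent of $(\iota_{m'},A^{m'},A^m)$. The summands of $\dot\xi$ are therefore orthogonal, and $\E\|\dot\xi\|^2\le C/N$. By \eqref{eq:b}, the last term of \eqref{eq:risk} is at most $C\sqrt{\log N/N}$.
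\end{proof}

\section{Lower bounds on the estimation error}\label{sec:lower}

In this section the noise is Brownian. We begin with the van Trees inequality \cite{GL} in a form that allows for adaptive trading.

Let $G_0\in\cG$, let $e_1,\dots,e_d\in H^1([0,T])$ be orthonormal in $L^2([0,T])$, and put $G_\vartheta=G_0+\sum_j\vartheta_je_j$. Let the $\vartheta_j$ be independent, with densities $\frac2{\eps_j}\sin^2(\pi x/\eps_j)$ on $[0,\eps_j]$, and suppose that $G_\vartheta$ always belongs to $\cG$. We write $\E$ for the joint expectation over $\vartheta$ and the data.

\begin{lemma}\label{lem:vt}
For any algorithm, any non-empty set $\mathcal J\subset\{1,\dots,d\}$ and any weights $\omega_j>0$,
\[
\sum_{j\in\mathcal J}\E\langle G^N-G_\vartheta,e_j\rangle^2\ge\frac{\big(\sum_{j\in\mathcal J}\omega_j^{-1}\big)^2}{\sum_{j\in\mathcal J}\omega_j^{-2}\big(I_j+4\pi^2\eps_j^{-2}\big)},\qquad I_j=\frac1{\sigma^2}\sum_{m=1}^N\E\|(e_j*u^m)'\|^2 .
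\]
\end{lemma}

\begin{proof}
We may assume that all these expectations are finite. Put $\beta_j^m=(e_j*u^m)'=e_j(0)u^m+\dot e_j*u^m$ and $\beta^m_\vartheta=\sum_j\vartheta_j\beta^m_j$. The observations are functions of the seed, of the $(A^m,M^m_0)$, and of the processes
\[
Y^m_t=X^m_t-(G_0*u^m)(t)=\int_0^t\beta^m_\vartheta(r)\,dr-\sigma W^m_t .
\]
The speed $u^m$ is determined by the seed, the earlier data and $A^m$, all of which are independent of $W^m$. Apply the Cameron--Martin theorem conditionally in each episode. The density of the data under $G_\vartheta$, relative to their law under $G_0$, is then
\[
\mathcal L_\vartheta=\exp\Big(\frac1{\sigma^2}\sum_m\Big[\int_0^T\beta^m_\vartheta\,dY^m-\frac12\|\beta^m_\vartheta\|^2\Big]\Big).
\]
It is smooth in $\vartheta$. The score $\partial_j\log\mathcal L_\vartheta=-\sigma^{-1}\sum_m\int_0^T\beta_j^m\,dW^m$ is centred given $\vartheta$ and has second moment $I_j$. The prior density $p$ vanishes on the boundary of its support, and $\E[(\partial_j\log p)^2]=4\pi^2\eps_j^{-2}$. Integration by parts in $\vartheta_j$ gives
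\[
\E\big[(\langle G^N-G_0,e_j\rangle-\vartheta_j)\,\partial_j\log(p\mathcal L_\vartheta)\big]=1 .
\]
By the Cauchy--Schwarz inequality, $\E\langle G^N-G_\vartheta,e_j\rangle^2\ge(I_j+4\pi^2\eps_j^{-2})^{-1}$. Summing over $\mathcal J$ and applying the Cauchy--Schwarz inequality to the sum proves the claim.
\end{proof}

In the next bound the trading speed is split into a regular part, which carries little information at high frequencies, and an arbitrary part of limited energy. The splitting may depend on the true kernel.

\begin{proposition}\label{prop:lower}
Consider an algorithm and numbers $V,B\ge0$. Suppose that for each $G\in\cG$ one can write $u^m=x^m+v^m$, where
\[
\sum_{m=1}^N\E_G\|v^m\|^2\le V,\qquad\E_G\|(g*x^m)'\|^2\le B^2\|g\|^2\quad\text{for all }g\in H^1([0,T]).
\]
Then for all integers $1\le K_0<K$,
\begin{equation}\label{eq:lower}
\sup_{G\in\cG}\E_G\|G^N-G\|^2\ge\frac{\sigma^2T}{\pi^2}\,\frac{\log^2\frac{K+1}{K_0+1}}{\Big((1+K_0^{-1/2})\sqrt V+B\sqrt{TN/K_0}\Big)^2+CK^{2s}},
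\end{equation}
where $C$ depends only on $T,s,\kappa,L$ and $\sigma$.
\end{proposition}

\begin{proof}
All sums over $j$ range over $K_0<j\le K$. Take $G_0=0$ and
\[
\omega_j=\pi j/T,\qquad e_j(t)=\sqrt{2/T}\cos(\omega_jt),\qquad\eps_j^2=c_1j^{-s-1}K^{-s}.
\]
A combination of cosines with non-negative coefficients is non-negative definite. The derivatives of the $e_j$ of any fixed order are orthogonal, so Remark \ref{rem:class} gives $\|G_\vartheta\|_{s,\kappa}^2\le C\sum_jj^{2s}\eps_j^2\le Cc_1$. Thus $G_\vartheta\in\cG$ for a small constant $c_1>0$. We also have
\begin{equation}\label{eq:sums}
\sum_j\omega_j^{-1}\ge\frac T\pi\log\frac{K+1}{K_0+1},\qquad\sum_j\omega_j^{-2}\le\frac{T^2}{\pi^2K_0},\qquad\sum_j\omega_j^{-2}\eps_j^{-2}\le CK^{2s}.
\end{equation}
For $v\in L^2([0,T])$,
\[
\omega_j^{-1}(e_j*v)'(t)=\omega_j^{-1}\sqrt{2/T}\,v_t-\int_0^t\sqrt{2/T}\sin(\omega_jr)\,v_{t-r}\,dr .
\]
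By Bessel's inequality, the squares of the last integrals sum to at most $\|v\|^2$ for each $t$. Together with \eqref{eq:sums} this gives
\[
\Big(\sum_j\omega_j^{-2}\|(e_j*v)'\|^2\Big)^{1/2}\le\sqrt T\,(K_0^{-1/2}+1)\|v\| .
\]
Apply this to $v^m$, and apply the assumption on $x^m$ with $g=e_j$. Using Minkowski's inequality for each $\vartheta$ and then averaging over the prior, we obtain
\[
\sum_j\omega_j^{-2}I_j\le\frac T{\sigma^2}\Big((1+K_0^{-1/2})\sqrt V+B\sqrt{TN/K_0}\Big)^2 .
\]
The maximal risk is at least $\sum_j\E\langle G^N-G_\vartheta,e_j\rangle^2$. Lemma \ref{lem:vt} and \eqref{eq:sums} now give \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Part (1) gives the upper bound. For the lower bound, use Proposition \ref{prop:lower} with $x^m=0$, $B=0$, $V=\cE N$, $K_0=\lceil\log N\rceil$ and $K=\lfloor(N/\log N)^{1/(2s)}\rfloor$. The denominator in \eqref{eq:lower} is asymptotic to $\cE N$, and the logarithm is asymptotic to $(\log N)/(2s)$.
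\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
For $a=h$ we have $\mu=\nu=\delta_0$, and Proposition \ref{prop:risk} bounds the mean squared error by $C(h^{2s}+(hN)^{-1})$. For the lower bound, note that $(g*b)'=b(0)g+\dot b*g$ on $[0,T]$. Hence Proposition \ref{prop:lower} applies with $x^m=b$, $V=0$ and $B=|b(0)|+\|\dot b\|_1$. Take $K_0=\lceil N^{1/(2s+1)}\rceil$ and $K=2K_0+1$.
\end{proof}

\section{Proof of Theorem \ref{thm:bounded}}\label{sec:bounded}

We need a small family of sign sequences whose autocorrelations cancel on every dyadic initial segment. Sequences are extended by zero outside their index set.

\begin{lemma}\label{lem:golay}
Let $0\le\ell\le n$ be integers, and let $H$ be the power of two in $(n+1,2n+2]$. There is a list of $2H$ sequences $v=(v_i)_{0\le i<2^\ell}$ with entries $\pm1$ such that, with $\operatorname{av}$ denoting the average over the list,
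\begin{equation}\label{eq:golay}
\operatorname{av}(v_i)=0,\qquad\sum_{0\le i<p}\operatorname{av}(v_iv_{i+d})=p\,1_{\{d=0\}}
\end{equation}
for all $i$, all $d\in\mathbb Z$ and all $p\in\{1,2,4,\dots,2^\ell\}$.
\end{lemma}

\begin{proof}
A Golay pair consists of two sign sequences $g^1,g^2$ of equal length such that $\sum_i(g^1_ig^1_{i+d}+g^2_ig^2_{i+d})=0$ for all $d\ne0$. Such pairs exist for every length $2^r$ \cite{Gol}: start from $g^1=g^2=(1)$ and pass repeatedly to the concatenations $(g^1,g^2)$ and $(g^1,-g^2)$.

Split $\{0,\dots,2^\ell-1\}$ into the $\ell+1$ blocks $\{0\}$ and $\{2^{r-1},\dots,2^r-1\}$, $1\le r\le\ell$. Assign to each block a Golay pair of the same length, and its own non-constant column of the Sylvester--Hadamard matrix of order $H$. For each row of this matrix and each $\tau\in\{1,2\}$, define $v$ on a block to be $g^\tau$ multiplied by the entry in that row and in the column of the block.

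The columns have mean zero, which gives the first identity. They are orthogonal, so $\operatorname{av}(v_iv_j)=0$ when $i$ and $j$ lie in different blocks. Since $\{0,\dots,p-1\}$ is a union of blocks, the Golay property gives the second identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}(1)]
Let $n=\lceil(\log_2N)/(2\kappa)\rceil$ and $\Delta_\ell=2^{-\ell}T$ for $0\le\ell\le n$. Let $N'$ be the largest multiple of $2H$ not exceeding $N/(n+1)$. For large $N$ we have $N'\ge N/(2n+2)$. Assign $N'$ episodes to each level $\ell$, and do not trade in the others. At level $\ell$ use each sequence of Lemma \ref{lem:golay} equally often, and trade
\[
u^m_t=\tfrac U2(1+v^m_j)\qquad\text{for }t\in(j\Delta_\ell,(j+1)\Delta_\ell].
\]

Fix $\ell$ and write $\Delta=\Delta_\ell$ and $\nabla f(t)=f(t)-f(t-\Delta)$. Let $\Gamma=\one*G$, and let $G_y(t)=y^{-1}(\Gamma(t)-\Gamma(t-y))$ be the moving average of $G$. For $t\le T$,
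\[
(G*u^m)(t)=\tfrac U2\sum_{0\le j<2^\ell}(1+v^m_j)\nabla\Gamma(t-j\Delta).
\]
For $t\in[0,T]$, let $p\le2^\ell$ be the largest power of two with $t+(p-1)\Delta\le T$. Then $p\Delta\ge\frac12\max(\Delta,T-t)$. Define
\[
D_\ell(t)=\frac1{Up\Delta N'}\sum_{m\text{ at level }\ell}\ \sum_{0\le i<p}v^m_i\,\nabla X^m(t+i\Delta).
\]
By \eqref{eq:golay},
\[
\E_G[D_\ell(t)]=\frac1{2p\Delta}\sum_{d\in\mathbb Z}\sum_{0\le i<p}\operatorname{av}(v_iv_{i+d})\nabla^2\Gamma(t-d\Delta)=\frac{\nabla^2\Gamma(t)}{2\Delta}=G_\Delta(t)-G_{2\Delta}(t).
\]
The noise in $D_\ell(t)$ consists of $pN'$ uncorrelated martingale increments over intervals of length at most $\Delta$. Hence
\begin{equation}\label{eq:varD}
\operatorname{Var}D_\ell(t)\le\frac{\sigma^2}{U^2N'p\Delta}\le\frac{Cn}{N\max(\Delta_\ell,T-t)} .
\end{equation}

Set $G^N=2D_0+\sum_{\ell=1}^nD_\ell$. Since $G_T=2G_{2T}$ on $[0,T]$, the means telescope to $\E_G[G^N]=G_{\Delta_n}$. By Lemma \ref{lem:bias}, the squared bias is at most $C\Delta_n^{2\kappa}\le C/N$. The levels are independent. By \eqref{eq:varD}, the integrated variance is at most $CnN^{-1}\sum_{\ell\le n}(1+\ell)\le Cn^3/N$ on $[0,T]$, and at most $Cn^2/(N(T-T'))$ on $[0,T']$.
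\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}(2)]
We place a separate estimation problem on each of a sequence of dyadic intervals that approach $T$. Choose $\varphi\in C_c^\infty((0,2))$ with $\varphi(y)^2+\varphi(y+1)^2=1$ for $y\in[0,1]$. By periodicity of the cosine, the functions $f_j(y)=\sqrt2\varphi(y)\cos(2\pi jy)$, $j\ge1$, are orthonormal.

Let $K=\lfloor N^{1/(8s+20)}\rfloor$. For $3\le i\le\log_2K$ and $1\le j\le K$ put
\[
x_i=2^{-i}T,\qquad e_{ij}(t)=x_i^{-1/2}f_j\Big(\frac{t-T+4x_i}{x_i}\Big),\qquad\omega_{ij}=\frac{2\pi j}{x_i},\qquad\eps_{ij}=N^{-1/4}.
\]
The function $e_{ij}$ is supported in $(T-4x_i,T-2x_i)$. These intervals are disjoint, so the whole family is orthonormal.

Take $G_0(t)=c_1e^{-t}$ with $c_1>0$ and $\|G_0\|_{s,\kappa}\le L/2$. Each $e_{ij}$ has $C^{s+1}$ norm at most $CK^{2s+5/2}$, and there are at most $CK^{3/2}$ of them. Thus $\|G_\vartheta-G_0\|_{C^{s+1}}\le CN^{-1/4}K^{2s+4}\to0$. For large $N$, every $G_\vartheta$ is therefore positive, decreasing and convex, with $\|G_\vartheta\|_{s,\kappa}\le L$. Extended by a constant beyond $T$, such a kernel is non-negative definite by P\'olya's criterion (see \cite[Example 2.7]{GSS}). Hence $G_\vartheta\in\cG$.

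We have $(e_{ij}*u)'(t)=\int\dot e_{ij}(r)u_{t-r}\,dr$. This vanishes for $t<T-4x_i$, and otherwise involves only the values of $u$ on $[0,4x_i]$. Moreover,
\[
\frac{\dot f_j(y)}{2\pi j}=-\sqrt2\varphi(y)\sin(2\pi jy)+\frac{\sqrt2\dot\varphi(y)\cos(2\pi jy)}{2\pi j}.
\]
Apply Bessel's inequality for the trigonometric system to both terms, and integrate over $t\in[T-4x_i,T]$. If $|u|\le U$, this gives
\[
\sum_j\omega_{ij}^{-2}\|(e_{ij}*u)'\|^2\le Cx_i\int_0^{4x_i}u_t^2\,dt\le Cx_i^2 .
\]
Also $\sum_j\omega_{ij}^{-2}\eps_{ij}^{-2}\le Cx_i^2\sqrt N$ and $\sum_j\omega_{ij}^{-1}\ge cx_i\log K$. For each $i$, Lemma \ref{lem:vt} yields
\[
\sum_j\E\langle G^N-G_\vartheta,e_{ij}\rangle^2\ge\frac{c\,x_i^2\log^2K}{x_i^2N}=\frac{c\log^2K}N .
\]
Summing over $3\le i\le\log_2K$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:frontier}}\label{sec:frontier}

We first record the quadratic structure of the control problem; compare \cite[Theorem 2.16]{NZ}. Let $G^\sharp(t)=G(|t|)$ for $|t|\le T$, and define
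\[
\cC_G(v)=\lambda\|v\|^2+\tfrac12\langle v,G^\sharp*v\rangle+\phi\|\one*v\|^2+\varrho\Big(\int_0^Tv_t\,dt\Big)^2 .
\]
Since $M$ is centred and independent of $A$, for $u\in\cA$ we have
\[
J^G(u)=J^G(0)+\E\langle\mathfrak f,u\rangle-\E\,\cC_G(u),\qquad\mathfrak f_t=A_t-A_T+2\phi q(T-t)+2\varrho q .
\]
For $G\in\cG$ we have $\lambda\|v\|^2\le\cC_G(v)\le C\|v\|^2$. By Young's inequality, the same holds with $\lambda/2$ in place of $\lambda$ on the set $\cG'$ of kernels within a small fixed $L^2$ distance of $\cG$. For $G\in\cG'$ the maximiser $u^G$ therefore exists, is unique, and satisfies $\|u^G\|_\cA\le C$. Its first-order condition is
\begin{equation}\label{eq:foc}
2\lambda u^G_t=\E[F_t\,|\,\cF^A_t],\qquad F_t=A_t-A_T-(G^\sharp*u^G)(t)+2\phi\int_t^TQ_r\,dr+2\varrho Q_T,
\end{equation}
for almost every $t$, where $Q$ is the inventory of $u^G$.

Let $G_1,G_2\in\cG'$ and $d=u^{G_1}-u^{G_2}$. Testing both first-order conditions against $d$ gives $2\E\,\cC_{G_1}(d)=\E\langle d,(G_2-G_1)^\sharp*u^{G_2}\rangle$. Together with the expansion of $J^G$ around its maximum, this yields
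\begin{equation}\label{eq:gap}
\|u^{G_1}-u^{G_2}\|_\cA\le C\|G_1-G_2\|,\qquad J^G(u^G)-J^G(u)=\E\,\cC_G(u-u^G).
\end{equation}

The next two lemmas say that, up to constants, the optimal strategy is exactly as informative as a base schedule. They are proved in Section \ref{sec:lemmas}.

\begin{lemma}\label{lem:spectral}
There is $B>0$ such that for all $G\in\cG$ and $g\in L^2(\R)$, the function $g*u^G$ lies in $H^1(\R)$ almost surely, and $\E\|(g*u^G)'\|_2^2\le B^2\|g\|_2^2$.
\end{lemma}

\begin{lemma}\label{lem:mean}
Under Assumption \ref{ass:centred}, the mean speed $b^G=\E[u^G]$ satisfies $\|b^G\|_{H^1([0,T])}\le C$ and $|b^G(0)|\ge c$ for all $G\in\cG$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:frontier}]
Write $R=R_N$ and $z=z_N$.

\emph{Step 1: lower bounds.} By \eqref{eq:gap}, an algorithm with expected regret at most $R$ satisfies $\sum_m\E_G\|u^m-u^{G,m}\|^2\le R/\lambda$. By Lemma \ref{lem:spectral}, Proposition \ref{prop:lower} applies with $x^m=u^{G,m}$ and $V=R/\lambda$.

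If $z\to\infty$, take
\[
K_0=\lceil NR^{-1}\log z\rceil,\qquad K=\lfloor(R/\log z)^{1/(2s)}\rfloor .
\]
Then $K_0\to\infty$ because $R=O(N)$. Moreover $N/K_0=o(R)$, $K^{2s}=o(R)$ and $\log\frac{K+1}{K_0+1}\sim\log z$. The right-hand side of \eqref{eq:lower} is thus asymptotic to $\lambda\sigma^2T\log^2z/(\pi^2R)$.

If $z$ is bounded, then $R\le CN^{2s/(2s+1)}$. The choice $K_0=\lceil N^{1/(2s+1)}\rceil$, $K=2K_0+1$ gives the lower bound in (2).

\emph{Step 2: general estimates for Algorithm \ref{alg}.} By Lemma \ref{lem:mean}, $b=b^{\tilde G}$ is a base schedule, and $|b(0)|$, $1/|b(0)|$, $\|\dot b\|$ and $\|\gamma_b\|$ are bounded by a deterministic constant. Put $v=\psi_{a,h}*db$ and $n=N-n_0$. Condition on the first $n_0$ episodes. By \eqref{eq:front}, the average $X$ has the form required in Proposition \ref{prop:risk}, with
\[
\xi=\frac1n\sum_{m>n_0}G*(u^{\tilde G,m}-b).
\]
The summands are conditionally independent and centred. By Lemma \ref{lem:spectral}, the conditional mean of $\|\dot\xi\|^2$ is at most $C/n$. For large $N$, the conditional root mean squared error is therefore at most
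\begin{equation}\label{eq:risk2}
Ch^s+\frac\sigma{|b(0)|}\sqrt{\frac{T(\log(a/h)+C)}{\pi an}}+\frac C{\sqrt N}.
\end{equation}

Projection onto $\cG$ does not increase the error, so Theorem \ref{thm:main} gives $\E_G\|\tilde G-G\|^2\le C\log^2n_0/n_0\le C\log N/\sqrt N$. Each of the first $n_0$ episodes has regret at most $C$. By \eqref{eq:gap} and the triangle inequality for the norm $(\E_G\,\cC_G)^{1/2}$,
\begin{equation}\label{eq:regret2}
\E_G[\Reg(N)]\le C\sqrt N\log N+\Big(\big(N\,\E_G\,\cC_G(v)\big)^{1/2}+\big(C\sqrt N\log N\big)^{1/2}\Big)^2 .
\end{equation}
Finally, Young's inequality and \eqref{eq:energies} give
\begin{equation}\label{eq:probe}
\begin{gathered}
\cC_G(v)\le\lambda\|v\|^2+C\|v\|\,\|v\|_{L^1([0,T])},\qquad\|v\|_{L^1([0,T])}\le Ca,\\
\|v\|\le|b(0)|\sqrt{\frac a\pi\Big(\log\frac ah+3\Big)}+Ca .
\end{gathered}
\end{equation}

\emph{Step 3: upper bound in (2).} Take $a=h=N^{-1/(2s+1)}$, so that $v=0$. Then \eqref{eq:regret2} is at most $C_0\sqrt N\log N$ for a constant $C_0$, which we take as the constant in the theorem. The square of \eqref{eq:risk2} is at most $CN^{-2s/(2s+1)}$.

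\emph{Step 4: upper bound in (1).} Fix $\eta\in(0,1)$ and take
\[
h=R^{-1/(2s)},\qquad a=\frac{(1-\eta)\pi R}{\lambda b(0)^2N\log z}.
\]
All limits below are uniform in $G$ and $\tilde G$. We have $a\to0$ and $a/h\asymp z/\log z$. Hence $h\le a$ for large $N$, and $\log(a/h)\sim\log z$. By \eqref{eq:probe},
\[
\cC_G(v)\le(1+o(1))\frac{\lambda b(0)^2a\log z}\pi=(1-\eta+o(1))\frac RN .
\]
Since $z\to\infty$ and $s\ge1$, we have $R\ge N^{2/3}$ for large $N$, and so $\sqrt N\log N=o(R)$. By \eqref{eq:regret2}, the expected regret is at most $(1-\eta+o(1))R$, which is eventually below $R$.

The first and last terms of \eqref{eq:risk2} are $O(R^{-1/2})$. The square of the middle term is asymptotic to
\[
\frac{\sigma^2T\log z}{\pi b(0)^2aN}=\frac{\lambda\sigma^2T\log^2z}{(1-\eta)\pi^2R}.
\]
Letting $N\to\infty$ and then $\eta\to0$ completes the proof.
\end{proof}

\section{Proofs of Lemmas \ref{lem:spectral} and \ref{lem:mean}}\label{sec:lemmas}

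\begin{proof}[Proof of Lemma \ref{lem:spectral}]
By Plancherel's theorem it suffices to show that $u=u^G$ satisfies
\begin{equation}\label{eq:fourier}
\E|\hat u(\omega)|^2\le B^2\omega^{-2}\qquad\text{for all }\omega\ne0 .
\end{equation}
First let $G\in\cG'\cap C_c^\infty((0,T))$. Then $G^\sharp$ is smooth, so the process $F$ in \eqref{eq:foc} has finite variation, and
\begin{equation}\label{eq:Theta}
\Theta:=\Big(\E\Big[\Big(|F_T|+\int_0^T|dF_t|\Big)^2\Big]\Big)^{1/2}\le C+C\big(\E\|(G^\sharp*u)'\|_2^2\big)^{1/2}<\infty .
\end{equation}
Here and below the constants are uniform over $\cG'$.

Let $Z$ be a complex random variable with $\E|Z|^2\le1$, and let $Z_t$ be the c\`adl\`ag martingale $\E[Z\,|\,\cF^A_t]$. Put $f(t)=\int_0^te^{-i\omega r}\,dr$, so that $|f|\le2/|\omega|$, and
\[
Y_t=\int_0^tZ_re^{-i\omega r}\,dr=f(t)Z_t-\int_0^tf(r)\,dZ_r .
\]
Doob's inequality gives $(\E\sup_t|Y_t|^2)^{1/2}\le8/|\omega|$. By \eqref{eq:foc}, $2\lambda\E[Zu_t]=\E[Z_tF_t]$, and therefore
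\[
2\lambda\big|\E[Z\hat u(\omega)]\big|=\Big|\E\int_0^TF_t\,dY_t\Big|=\Big|\E\Big[F_TY_T-\int_0^TY_t\,dF_t\Big]\Big|\le\frac{8\Theta}{|\omega|}.
\]
By duality,
\begin{equation}\label{eq:dual}
\E|\hat u(\omega)|^2\le16\Theta^2\lambda^{-2}\omega^{-2}.
\end{equation}

It remains to bound $\Theta$. Use $\E|\hat u(\omega)|^2\le T\|u\|_\cA^2$ for $|\omega|\le\omega_0$, and \eqref{eq:dual} for $|\omega|>\omega_0$. Plancherel's theorem and \eqref{eq:Theta} give
\[
\Theta\le C(1+\omega_0)+C\Theta\Big(\int_{|\omega|>\omega_0}|\widehat{G^\sharp}(\omega)|^2\,d\omega\Big)^{1/2}.
\]
Since $\cG$ is compact in $L^2$, the tail integral tends to zero uniformly on $\cG$ as $\omega_0\to\infty$. We can thus fix $\omega_0$ and $\eta>0$ such that the last term is at most $\Theta/2$ whenever $G$ is within distance $\eta$ of $\cG$. For such $G$ we obtain $\Theta\le2C(1+\omega_0)$, and \eqref{eq:dual} gives \eqref{eq:fourier} with a fixed $B$.

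Every $G\in\cG$ is the $L^2$ limit of kernels $G_n\in C_c^\infty((0,T))$, to which this argument applies for large $n$. By \eqref{eq:gap}, $u^{G_n}\to u^G$ in $\cA$, so \eqref{eq:fourier} passes to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Write $b=b^G$ and $Q=q-\one*b$. Taking expectations in \eqref{eq:foc} gives
\begin{equation}\label{eq:meanfoc}
2\lambda b(t)+(G^\sharp*b)(t)=2\phi\int_t^TQ_r\,dr+2\varrho Q_T,\qquad t\in[0,T].
\end{equation}
By Lemma \ref{lem:spectral}, $G^\sharp*b$ is bounded in $H^1(\R)$, uniformly over $\cG$. Hence $\|b\|_{H^1([0,T])}\le C$, and
\begin{equation}\label{eq:diff}
2\lambda\dot b+(G^\sharp*b)'=-2\phi Q\qquad\text{on }[0,T].
\end{equation}

We first show that $|Q_T|\le q$. Equation \eqref{eq:meanfoc} is the first-order condition of the problem without a signal. Thus $Q$ minimises $\mathcal D(Q)+\varrho Q_T^2$ over the $H^1$ paths that start at $q$, where
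\[
\mathcal D(Q)=\lambda\|\dot Q\|^2+\tfrac12\langle\dot Q,G^\sharp*\dot Q\rangle+\phi\|Q\|^2 .
\]
This quadratic form is non-negative and invariant under time reversal. Suppose that $|Q_T|>q$. Then $\mathcal D(Q)>0$, and the path $t\mapsto(q/Q_T)Q_{T-t}$ starts at $q$, has a strictly smaller value of $\mathcal D$, and ends closer to zero. This contradicts minimality.

Next, multiply \eqref{eq:diff} by $b=-\dot Q$ and integrate. By Plancherel's theorem, $\langle b,(G^\sharp*b)'\rangle$ is a multiple of $\int\omega\,\widehat{G^\sharp}(\omega)|\hat b(\omega)|^2\,d\omega$, which vanishes because the integrand is odd. We obtain
\[
\lambda b(0)^2=\lambda b(T)^2+\phi(q^2-Q_T^2).
\]
Suppose that $b(0)=0$. Then $b(T)=0$, so the extension of $b$ by zero lies in $H^1(\R)$ and $(G^\sharp*b)'=G^\sharp*\dot b$. Multiplying \eqref{eq:diff} by $\dot b$ and integrating by parts gives
\[
2\lambda\|\dot b\|^2+\langle\dot b,G^\sharp*\dot b\rangle=-2\phi\langle Q,\dot b\rangle=-2\phi\|b\|^2\le0 .
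\]
Since $G$ is non-negative definite, $\dot b=0$ and hence $b=0$. Then \eqref{eq:meanfoc} reads $0=2q(\phi(T-t)+\varrho)$, which contradicts Assumption \ref{ass:centred}. Thus $b^G(0)\ne0$ for every $G\in\cG$.

By \eqref{eq:gap}, the map $G\mapsto b^G$ is continuous from $\cG$ to $L^2([0,T])$. Its range is bounded in $H^1$, and $|f(0)|^2\le C\|f\|\,\|f\|_{H^1}$ for $f\in H^1([0,T])$. Therefore $G\mapsto|b^G(0)|$ is continuous, and it has a positive minimum on the compact set $\cG$.
\end{proof}

\end{document}
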